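# The Price of Removing Pairs from Imbalanced Black-Box Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete prompts for a black-box language model can be learned on imbalanced data by minimizing the pairwise square AUC loss, averaged over a distribution on prompts. For a single scorer, this loss has a saddle-point form with three auxiliary variables that reads one example at a time. The paper that introduced mDP-DPG leaves open how to extend this form to the prompt average. We bound the cost from both sides, for reformulations that must work for every data distribution on given pools of examples.

For $n$ tokens from a vocabulary of size $W$, we construct pools of $2^{W^n}$ examples with the following property. Every continuous single-example update rule on a compact convex state space needs $(1-23\epsilon)W^n$ variables if all its rest points are $\epsilon$-stationary, measured by the gradient mapping with step at most $1/W$. Conversely, $W^n+nW$ variables always suffice.

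For pools of $m_+$ positive and $m_-$ negative examples, the best convex–concave reformulation with $d$ auxiliary variables has worst-case error $\Theta(\rho(m_+,d)\rho(m_-,d))$ at a fixed prompt distribution. Here $\rho(m,d)^2=\min\{1,\log(1+m/d)/d\}$, and $d$ is at most a small constant times $\min\{m_+,m_-,W^n\}$. We also prove bounds for stationarity that match up to polynomial factors in $n$ and $W$, with $2^n$ replacing $W^n$ in this range. The upper bounds count variables, not running time.

## 1 Introduction

A language model offered only through an API can be adapted by learning a distribution over discrete prompts (Diao et al., 2022). For imbalanced data, the mDP-DPG paper (Anonymous) takes the pairwise square AUC loss as the objective and seeks a stationary prompt distribution. Each step requires pairs of examples from opposite classes.

In ordinary AUC maximization, pairs can be removed. Ying et al. (2016) write the square loss as the value of a min–max problem that is an expectation over single examples. The mDP-DPG paper closes by observing that the expectation over prompts breaks this derivation, and it leaves the repair to future work.

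An obvious repair introduces auxiliary variables for each of the $W^n$ prompts. There is reason to hope for far fewer. A reformulation need not reproduce the loss, as long as its stationary points are useful. Moreover, some optimal prompt distribution is deterministic, and the gradient there involves at most $nW$ prompts. We show that this hope fails for a topological reason, and we quantify what can be recovered when the pools are smaller.

Our contributions concern reformulations that are valid for all data distributions on the given pools.

1. **A sharp exponential bound.** For continuous single-example update rules on compact convex sets, avoiding spurious stationary points takes between $(1-23\epsilon)W^n$ and $W^n+nW$ variables in the worst case (Theorem 1, step at most $1/W$). The lower bound assumes neither a convex objective nor any agreement with the original loss values.

2. **The optimal error for bounded pools.** We determine, up to absolute constants, the worst-case error of convex–concave reformulations at a fixed prompt distribution, for $d\le c\min\{m_+,m_-,W^n\}$ auxiliary variables (Theorem 2). It is a product of one factor per class. For pools of size polynomial in $d$ it is $O(\log d/d)$, whereas low-rank expansions can incur $\Omega(d^{-1/2})$.

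3. **An approximate positive answer.** Every instance has a smooth saddle-point reformulation with $\mathrm{poly}(n,W)\sqrt{\log(2m_+)\log(2m_-)}/\epsilon$ auxiliary variables whose stationary points are all $\epsilon$-stationary for the original loss. Theorem 3 gives this construction and a corresponding lower bound.

## 2 Related Works

**AUC Maximization.** The saddle-point form of Ying et al. (2016) was extended to deep networks by Liu et al. (2020). Other losses have been separated by polynomial expansion (Calders & Jaroszewicz, 2007; Yang et al., 2020). Yang & Ying (2022) survey the area. These constructions concern a single scorer, and we know of no lower bound for the prompt-averaged objective.

**Elicitation Complexity.** The closest lower bounds concern the dimension of a single-observation loss from which a prescribed statistic or decision can be recovered exactly (Ramaswamy & Agarwal, 2016; Frongillo & Kash, 2021; Finocchiaro et al., 2021; Jia, 2026). Casalaina-Martin et al. (2017) show that allowing several observations can reduce this dimension sharply. Like these works, we use the fact that optimality conditions are affine in the data distribution. Our setting also permits a constant error, and it lets the reformulation choose which stationary points to return.

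**Widths and Fixed Points.** Using the Borsuk–Ulam theorem against continuous encodings is classical (DeVore et al., 1989), as are its parametrized versions (Dold, 1988). Our random subspace argument follows Figiel et al. (1977). Our upper bounds combine a theorem of Carl & Pajor (1988) with the bias correction for quadratic functionals (Bickel & Ritov, 1988).

## 3 Methodology

Section 3.1 defines the problem, Section 3.2 gives the tools for removing pairs, and Section 3.3 gives the obstruction.

**Notations.** The vocabulary $\mathcal W$ has size $W\ge2$, and a prompt is $T=(t_1,\dots,t_n)\in\mathcal W^n$. The set $\mathcal C\subset\mathbb R^{n\times W}$ consists of matrices $p$ whose rows $p_i$ are probability vectors. Write $p(T)=\prod_i p_{i,t_i}$. Norms are Euclidean, $\mathbb S^D$ is the unit sphere of $\mathbb R^{D+1}$, and $c,C$ denote positive absolute constants.

### 3.1 Problem Statement

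**Prompt-averaged AUC loss.** An *instance* consists of a pool of at most $m_+$ positive examples, a pool of at most $m_-$ negative examples, and scores $h(T,s)\in[0,1]$. A *data distribution* $P=(\alpha,\beta)$ consists of one distribution on each pool. The objective of mDP-DPG is

$$\mathcal L(p;P)=\sum_Tp(T)\ell_P(T),\qquad \ell_P(T)=\mathbb E_{s\sim\alpha,\,s'\sim\beta}\,(1-h(T,s)+h(T,s'))^2 .$$

As in that paper, stationarity is measured by the gradient mapping

$$G(p;P)=\gamma^{-1}\big(p-\mathrm{proj}_{\mathcal C}(p-\gamma\nabla\mathcal L(p;P))\big).$$

We fix $0<\gamma\le1/2$ throughout.

For a function $f$ of one example, put $Pf=\mathbb E_\alpha f+\mathbb E_\beta f$. These expressions are exactly the affine functions of $P$. When the class prior is known, each is an expectation over one labeled example.

Let $\sigma_s=2h(\cdot,s)-1$. We call $x=\mathbb E_\alpha\sigma_s$ and $y=\mathbb E_\beta\sigma_s$ the *means* of $P$. Expanding the square gives

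$$\mathcal L(p;P)=P\phi(p)-\tfrac12\sum_Tp(T)x_Ty_T, \tag{1}$$

where $\phi(p;s)=\sum_Tp(T)\big(\frac12\mp\sigma_s(T)+\frac14\sigma_s(T)^2\big)$, with the upper sign for positive examples. An instance is *binary* if its scores lie in $\{0,1\}$. In that case

$$\ell_P(T)=\tfrac32-x_T+y_T-\tfrac12x_Ty_T. \tag{2}$$

**Saddle-point reformulations.** A *reformulation* of *size* $a+b$ consists of nonempty compact convex sets $U\subset\mathbb R^a$, $V\subset\mathbb R^b$ and continuous functions $\Phi(p,u,v;s)$, such that $P\Phi$ is convex in $u$ and concave in $v$. Its *error at $p$* is

$$\sup_P\Big|\min_{u\in U}\max_{v\in V}P\Phi(p,u,v)-\mathcal L(p;P)\Big| .$$

For a single prompt, Ying et al. (2016) attain error zero with size three.

**Pair-free schemes.** A *scheme* of *dimension* $D$ consists of a nonempty compact convex set $Z\subset\mathbb R^D$, a continuous output map $\pi:Z\to\mathcal C$, and continuous update directions $\Psi(\cdot\,;s):Z\to\mathbb R^D$. A *rest point* for $P$ is a solution of

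$$z=\mathrm{proj}_Z(z-P\Psi(z)).$$

The scheme is *$\epsilon$-sound* if $\|G(\pi(z);P)\|\le\epsilon$ for every $P$ and every rest point $z$ for $P$.

Any $C^1$ min–max objective on $\mathcal C\times U\times V$, convex–concave or not, gives a scheme with $z=(p,u,v)$, $\pi(z)=p$ and $\Psi=(\nabla_p\Phi,\nabla_u\Phi,-\nabla_v\Phi)$. Its rest points are its first-order stationary points, and we call the objective $\epsilon$-sound if this scheme is. Schemes also cover the mean updates of moving-average methods (Wang et al., 2017).

Both $\Phi$ and $\Psi$ may depend on the entire instance, but not on $P$.

### 3.2 Remove Pairs with Sketches and a Bias Correction

Define

$$\rho(m,d)=\min\Big\{1,\sqrt{\log(1+m/d)/d}\Big\},\qquad R_d=\rho(m_+,d)\,\rho(m_-,d).$$

We estimate each mean from $d$ linear measurements. Given the estimates $\hat x,\hat y$, we replace $xy$ in (1) by $\hat xy+x\hat y-\hat x\hat y$. For fixed estimates this is affine in $P$, and its error is the product of the two estimation errors.

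**Lemma 1** (Sketching, proof in Appendix A.1). *Let $d\ge1$, and let $w\ge0$ be a weight on prompts with total mass at most 6. There are vectors $\psi(s)\in\mathbb R^{2d}$ and smooth functions $g(p,u;s)$ such that, for all $P$ and all $p\in\mathbb R^{n\times W}$,*

$$Pg(p,P\psi)=\mathcal L(p;P)+\sum_Tp(T)r_P(T),\qquad \sum_Tw(T)|r_P(T)|\le CR_d ,$$

*where $r_P$ does not depend on $p$.*

**Lemma 2** (Saddle-point form, proof in Appendix A.2). *Let $\psi(p;s)\in\mathbb R^{d_0}$ and $g(p,u;s)$ be smooth, and put $F(p;P)=Pg(p,P\psi(p))$. Some smooth reformulation of size $3d_0$ has value $F$. It is $\epsilon$-sound if $\|\nabla F-\nabla\mathcal L\|\le\epsilon$ on $\mathcal C$ for every $P$.*

### 3.3 Force Spurious Stationary Points by Steering

A scheme may try to avoid prompt distributions with large support. To prevent this, we let half of the data depend on the state, so that the loss pushes the output toward the uniform distribution. The other half carries a perturbation whose sign the scheme cannot detect. The following fixed-point lemma makes both choices consistent at a single state, so the resulting data distributions are fixed ones.

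**Lemma 3** (Proof in Appendix A.3). *Let $Z\subset\mathbb R^D$ be nonempty, compact and convex. Let $A:Z\times\mathbb S^D\to Z$ and $B:Z\times\mathbb S^D\to\mathbb R^D$ be continuous, with $A$ even and $B$ odd in the second argument. Then $A(z,\theta)=z$ and $B(z,\theta)=0$ for some $(z,\theta)$.*

A *$D$-probe* is a continuous family $(P_\theta)_{\theta\in\mathbb S^D}$ of data distributions whose means $x^\theta,y^\theta$ are odd in $\theta$.

**Lemma 4** (Steering, proof in Appendix A.4). *Let $\gamma\le1/W$ and $\kappa\in(0,1]$. Consider a binary instance whose scores depend only on the first $\nu\ge1$ tokens, and assume the following.*

*(a) There is a continuous family $P^f$, indexed by $f\in[-1,1]^{\mathcal W^\nu}$, with means $(-\kappa f,0)$ for all $f$, or with means $(0,\kappa f)$ for all $f$.*

*(b) There are a $D$-probe and a function $\chi:\mathcal W\to[-1,1]$ with sum zero such that $\mathbb E[\chi(t_1)x^\theta_Ty^\theta_T]\ge\eta$ for all $\theta$, where $T$ is uniform.*

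*Then every $\epsilon$-sound scheme of dimension $D$ has $\epsilon\ge\min\{\kappa/7,\ \eta\sqrt W/16\}$.*

## 4 Complexity Analysis

We need three further lemmas before stating the main results.

**Lemma 5** (Probes bound the error, proof in Appendix B.1). *If a $d$-probe satisfies $\sum_Tp(T)x^\theta_Ty^\theta_T\ge\eta$ for all $\theta$, then every reformulation of size at most $d$ has error at least $\eta/4$ at $p$.*

**Lemma 6** (Small pools, proof in Appendix B.2). *Let $1\le d\le\min\{m_+,m_-\}/40000$. There are a power of two $N\le20000d$, a number $\kappa\in[cR_d,1]$, and pools of at most $m_+$ and $m_-$ vectors in $\{\pm1\}^N$ with two properties:*

*(a) Condition (a) of Lemma 4 holds for $f\in[-1,1]^N$.*

*(b) Some $d$-probe satisfies $\langle x^\theta,y^\theta\rangle/N\ge\kappa/16$ for all $\theta$.*

**Lemma 7** (Enlarging the vocabulary, proof in Appendix B.3). *Extend a two-token instance by making tokens $3,\dots,W$ copies of token 2. An $\epsilon$-sound scheme for the extension gives a $\sqrt2\epsilon$-sound scheme for the original instance, with the same dimension and step.*

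### 4.1 Main Results

**Theorem 1** (Unrestricted pools, proof in Appendix B.4). *Let $n\ge1$ and $W\ge2$.*

*(i) If $\gamma\le1/W$, there is a binary instance with $2^{W^n}$ examples per class on which every $\epsilon$-sound scheme has dimension*

$$D\ge(1-23\epsilon)W^n .$$

*(ii) Every instance has a 0-sound scheme of dimension $W^n+nW$. It also has a smooth 0-sound reformulation of size $2W^n$ with error zero everywhere.*

**Remark 1.** Any $\epsilon$-sound $C^1$ min–max objective for the instance in (i) needs at least $(1-23\epsilon)W^n-nW$ auxiliary variables. For every step $\gamma\le1/2$, Lemma 7 still gives an instance requiring $D\ge(1-33\epsilon)2^n$.

**Theorem 2** (Optimal error for bounded pools, proof in Appendix B.5).

*(i) For every instance, every $p\in\mathcal C$ and every $d\ge1$, some reformulation of size at most $d$ has error at most $CR_d$ at $p$.*

*(ii) If $1\le d\le\min\{m_+,m_-,W^n\}/40000$, there is an instance on which every reformulation of size at most $d$ has error at least $cR_d$ at the uniform $p$.*

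**Theorem 3** (Stationarity for bounded pools, proof in Appendix B.6).

*(i) For every instance and every $d\ge1$, some smooth reformulation of size $6(nW+1)d$ has error at most $CR_d$ at every $p\in\mathcal C$ and is $C(nW)^3R_d$-sound.*

*(ii) If $1\le d\le\min\{m_+,m_-,2^n\}/40000$, there is a binary instance on which every $\epsilon$-sound scheme of dimension at most $d$ has $\epsilon\ge cR_d$.*

**Remark 2.** For $0<\epsilon\le1$, part (i) gives an $\epsilon$-sound reformulation of size

$$O\big((nW)^4\sqrt{\log(2m_+)\log(2m_-)}/\epsilon\big).$$

Part (ii) already applies with $W=2$ and $n=O(\log(2d))$. There the two parts match up to polylogarithmic factors in $d$.

## 5 Comparisons

**Comparison with low-rank expansions.** Polynomial expansions and prompt subsampling replace the pairwise loss matrix by a low-rank matrix plus single-example terms. Let $N$ be a power of two in $[2(d+2),4(d+2))$. Let $p$ be uniform on $N$ prompts, and let the vectors $\sigma_s$ in each pool be the rows of an $N\times N$ Hadamard matrix. By (1), the loss matrix is $-I/2$ plus single-example terms.

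A rank-$d$ expansion leaves an error matrix $(I-M)/2$ with $\mathrm{rank}\,M\le d+2\le N/2$. Since $\|I-M\|_F^2\ge N/2$, some pair has error $\Omega(d^{-1/2})$. Theorem 2(i) gives $O(1/d)$ on the same instance.

**Comparison across imbalance regimes.** When both pools have size polynomial in $d$, we have $R_d=O(\log d/d)$. When $m_-\ge de^d$, the majority factor equals one and $R_d=\rho(m_+,d)$. Exact soundness requires $\Omega(\min\{m_+,m_-,2^n\})$ variables in the worst case, by Theorem 3(ii). Conversely, $3\min\{m_+,m_-\}$ auxiliary variables suffice: apply Lemma 2 with $P\psi$ equal to the distribution on the smaller pool.

**Comparison with preserving only global minimizers.** This weaker goal is cheap. Replace $\mathbb E_p[xy]$ in (1) by $\mathbb E_p[x]\,\mathbb E_p[y]$. For independent $T,T'\sim p$, the loss changes by at most $\Pr(T\ne T')\le\sum_i(1-\|p_i\|^2)$. After adding twice this sum, the global minimizers are exactly the optimal deterministic prompts, and Lemma 2 gives size three. Theorem 1 shows that such constructions cannot avoid spurious stationary points in general.

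## 6 Conclusion

The saddle-point technique extends to prompt-averaged AUC, but excluding spurious stationary points costs about one variable per prompt in the worst case. Bounded pools admit much smaller approximate reformulations, whose optimal error at a fixed prompt distribution is a product of two class-specific factors.

The lower bounds do not cover algorithms that store examples to form pairs, or randomized reformulations that need only succeed with high probability for each fixed $P$. The spurious rest points we find need not be stable. The upper bounds use the full score table, and we claim no bound on running time. The exact polynomial dependence on $n$ and $W$ in Theorem 3 remains open.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

We use the following theorem of Carl & Pajor (1988). If $S$ is a linear map from $\ell_1^m$ to a Hilbert space and $1\le d\le m$, then its restriction to some subspace of codimension less than $d$ has norm at most $C\|S\|\sqrt{\log(1+m/d)/d}$.

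Apply it on the positive pool to $Se_s=\sqrt w\,\sigma_s$, which has norm at most $\sqrt6$. We obtain a matrix $A_+$ with $d$ rows such that $A_+\alpha=A_+\alpha'$ implies

$$\|\sqrt w\,(x(\alpha)-x(\alpha'))\|\le C_1\rho(m_+,d).$$

If $d$ exceeds the pool size, take $A_+$ injective. By compactness, there is $\delta>0$ such that the same bound holds with $2C_1$ whenever $\|A_+\alpha-A_+\alpha'\|<\delta$.

Cover the image of the simplex under $A_+$ by finitely many open $\delta$-balls with centers $A_+\alpha^j$. Take smooth nonnegative functions $\omega_j$, supported in these balls, that sum to one on the image. Then $\hat x(u)=\sum_j\omega_j(u)x(\alpha^j)$ satisfies

$$\|\sqrt w\,(x(\alpha)-\hat x(A_+\alpha))\|\le2C_1\rho(m_+,d).$$

Construct $A_-$ and $\hat y$ in the same way. Choose $\psi$ with $P\psi=(A_+\alpha,A_-\beta)$. For $u=(u_+,u_-)$, write $\hat x=\hat x(u_+)$ and $\hat y=\hat y(u_-)$, and choose $g$ with

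$$Pg(p,u)=P\phi(p)-\tfrac12\sum_Tp(T)(\hat x_Ty_T+x_T\hat y_T-\hat x_T\hat y_T).$$

This is possible because the right side is affine in $P$. By (1), the residual at $u=P\psi$ is $r_P(T)=\frac12(x_T-\hat x_T)(y_T-\hat y_T)$. Cauchy–Schwarz finishes the proof. $\square$

### A.2 Proof of Lemma 2

Write $\mu=P\psi(p)$. Let $u,u'$ range over a closed ball containing every possible $\mu$ in its interior. Choose $\Lambda>0$ such that $Pg(p,u)+\Lambda\|u\|^2$ is convex on this ball for all $P$ and $p\in\mathcal C$. Define

$$P\Phi=Pg(p,u)+\Lambda\|u\|^2+\Lambda\|u'\|^2-2\Lambda\langle u',\mu\rangle+\langle v,u-\mu\rangle .$$

This is affine in $P$, convex in $(u,u')$ and affine in $v$. Let $v$ range over a closed ball whose interior contains every possible $v^*=-\nabla_uPg(p,\mu)-2\Lambda\mu$.

The point $(\mu,\mu,v^*)$ is an interior critical point, hence a saddle point, and its value is $F$. To see that it is unique, recall that saddle points form a product set. Optimality of the interior point $v^*$ forces $u=\mu$, strict convexity forces $u'=\mu$, and optimality of the interior point $u=\mu$ forces $v=v^*$.

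At a rest point, the auxiliary variables form this saddle point. There the chain rule gives

$$\nabla_pP\Phi=\nabla_pPg-(\partial\mu/\partial p)^\top(2\Lambda\mu+v^*)=\nabla F.$$

Hence $p=\mathrm{proj}_{\mathcal C}(p-\gamma\nabla F)$. Projection is nonexpansive, so $\|G\|\le\|\nabla F-\nabla\mathcal L\|$. $\square$

### A.3 Proof of Lemma 3

We adapt the homotopy proof of the Borsuk–Ulam theorem (Matoušek, 2003, Section 2.2). Suppose there is no solution. Translate so that $0\in Z$, and take a closed ball $Z'$ containing $Z$ in its interior. Extend $A$ and $B$ to $Z'$ by first projecting onto $Z$. For $t\in[0,1]$, put

$$H_t(z,\theta)=\big(z-tA(z,\theta),\ \ tB(z,\theta)+(1-t)(\theta_1,\dots,\theta_D)\big).$$

Every zero has $z=tA\in Z$. Thus there are no zeros with $z\in\partial Z'$ or with $t=1$. At $t=0$ the only zeros are $(0,\pm e_{D+1})$, and they are nondegenerate.

The first component is even in $\theta$ and the second is odd. Hence $H$ is a section of a rank-$2D$ vector bundle over $Z'\times\mathbb{RP}^D\times[0,1]$. Perturb it slightly, keeping it fixed at $t=0$, so that it is smooth and transverse to the zero section. By compactness it still has no zeros on the rest of the boundary. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. $\square$

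### A.4 Proof of Lemma 4

*Step 1: a consequence of stationarity.* Let $p^+=p-\gamma G$. Optimality of the projection says that

$$\langle G-\nabla\mathcal L,\ q-p^+\rangle\le0\quad\text{for all }q\in\mathcal C. \tag{3}$$

We may replace $\nabla\mathcal L$ by any $\tilde g$ that differs from it by a constant in each row. Suppose $\|G\|\le\epsilon$, $\|\lambda\|=1$ and $p-\gamma\lambda\in\mathcal C$. Taking $q=p-\gamma\lambda$ gives $\langle G-\tilde g,G-\lambda\rangle\le0$, so

$$\langle\tilde g,\lambda\rangle\le\epsilon(1+\|\tilde g\|). \tag{4}$$

*Step 2: a common rest point.* Assume $\epsilon<\kappa/7$ and fix $\delta>0$. Let $\bar p$ be $p$ with its first $\nu$ rows replaced by uniform rows. Define

$$\lambda=\frac{p-\bar p}{\max\{\delta,\|p-\bar p\|\}},\qquad Y_i=\lambda_{i,t_i}-\langle\lambda_i,p_i\rangle,\qquad f_p(T)=\sin\Big(\tfrac12\sum_iY_i\Big).$$

The function $f_p$ depends only on the first $\nu$ tokens and is continuous in $p$. Put

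$$P^\pm=\tfrac12\big(P^{f_{\pi(z)}}+P_{\pm\theta}\big),\qquad\bar P=\tfrac12(P^++P^-).$$

Apply Lemma 3 to $A=\mathrm{proj}_Z(z-\bar P\Psi(z))$ and $B=P^+\Psi(z)-P^-\Psi(z)$. We obtain $(z,\theta)$ such that $z$ is a rest point for each of $P^+$, $P^-$ and $\bar P$. Fix these three distributions and let $p=\pi(z)$.

*Step 3: the output is nearly uniform.* By (2) and oddness of the probe, $\ell_{\bar P}=\frac32+\frac\kappa2f_p$. The $(i,j)$ entry of the gradient is the expected loss with $t_i$ set to $j$. It therefore equals $\frac32+\frac\kappa2E_i(\lambda_{ij})$, where

$$E_i(r)=\mathbb E_{T\sim p}\sin(X/2),\qquad X=r-\langle\lambda_i,p_i\rangle+\sum_{l\ne i}Y_l .$$

Let $r$ lie between the smallest and largest entries of $\lambda_i$. This interval contains zero, because $\lambda_i$ sums to zero, and its length is at most $\sqrt2\|\lambda_i\|$. The $Y_l$ are independent and centered, with variances at most $\|\lambda_l\|^2$. Thus $\mathbb EX^2\le2$. Since $\cos(X/2)\ge1-X^2/8$, we get $E_i'(r)\in[3/8,1/2]$.

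Set $\tilde g_{ij}=\frac\kappa2(E_i(\lambda_{ij})-E_i(0))$. By the mean value theorem,

$$\langle\tilde g,\lambda\rangle\ge\tfrac{3\kappa}{16}\|\lambda\|^2,\qquad\|\tilde g\|\le\tfrac14 .$$

Suppose $\|p-\bar p\|\ge\delta$, so that $\|\lambda\|=1$. Since $\gamma\le1/W$, the point $\bar p-\gamma\lambda$ lies in $\mathcal C$. So does $p-\gamma\lambda$, which lies on the segment from that point to $p$. Then (4) gives $\epsilon\ge3\kappa/20>\kappa/7$, a contradiction. Hence $\|p-\bar p\|<\delta$.

Let $\delta\to0$ along a sequence on which $z$, $\theta$ and $f_p$ converge. The rest point condition is closed. In the limit we obtain a common rest point for $P^\pm=\frac12(P^f+P_{\pm\theta})$ and their midpoint $\bar P$, and its output satisfies $p=\bar p$.

*Step 4: comparing the three gradients.* For any of the three distributions, let $\tilde g$ be the gradient at $p$ with its row means subtracted. Its rows after the $\nu$-th vanish. If $\tilde g\ne0$, then (4) with $\lambda=\tilde g/\|\tilde g\|$ gives $\|\tilde g\|<1$. Thus $p-\gamma\tilde g\in\mathcal C$, so $G=\tilde g$ and $\|\tilde g\|\le\epsilon$. For uniform $T$, each of the three losses therefore satisfies

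$$\big|\mathbb E[\chi(t_1)\ell(T)]\big|=\tfrac1W|\langle\chi,\tilde g_1\rangle|\le\epsilon/\sqrt W .$$

On the other hand, (2) gives

$$\ell_{P^+}(T)+\ell_{P^-}(T)-2\ell_{\bar P}(T)=-\tfrac14x_T^\theta y_T^\theta .$$

Multiplying by $\chi(t_1)$ and averaging yields $\eta/4\le4\epsilon/\sqrt W$. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 5

The function $M(u,P)=\max_vP\Phi(p,u,v)$ is continuous, convex in $u$, and convex in $P$. Fix $\delta>0$. A minimizer for $P$ remains $\delta$-optimal on a neighborhood of $P$. A partition of unity and convexity in $u$ therefore give a continuous $\delta$-optimal choice $u(P)$.

Since $u$ has at most $d$ coordinates, the Borsuk–Ulam theorem gives $\theta$ with $u(P_\theta)=u(P_{-\theta})$. By convexity in $P$, the min–max value at the midpoint of $P_{\pm\theta}$ exceeds the average of the two endpoint values by at most $\delta$. By (1), the corresponding excess of $\mathcal L$ is $\frac12\sum_Tp(T)x_T^\theta y_T^\theta\ge\eta/2$. So twice the error is at least $\eta/2-\delta$. Let $\delta\to0$. $\square$

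### B.2 Proof of Lemma 6

*The pools.* Let $N$ be the least power of two that is at least $5000(d+1)$. Then $N\le20000d$ and $2N\le m_\pm$. For $m\in\{m_+,m_-\}$, let $r$ be the largest power of two with $r\le N$ and $(N/r)2^r\le m$. The value $r=1$ qualifies. Put $k=N/r$.

We claim that $1/k\ge c\rho(m,d)^2$. This is clear if $r=N$. Otherwise, maximality gives $m<(N/2r)4^r$, so $m/d\le10^4\cdot4^r$. Hence $\log(1+m/d)\le11r$, and the claim follows.

Let $H$ be a $k\times k$ Hadamard matrix and let $Q=k^{-1/2}H\otimes I_r$, which is orthogonal. The pool consists of the $k2^r\le m$ vectors $He_j\otimes\tau$, with $j\le k$ and $\tau\in\{\pm1\}^r$.

Split $\xi\in[-1,1]^N$ into blocks $\xi_1,\dots,\xi_k$ of length $r$. Draw $j$ uniformly, and draw $\tau$ with independent coordinates and mean $\xi_j$. This distribution on the pool is continuous in $\xi$ and has mean $k^{-1/2}Q\xi$.

Let $k_\pm,Q_\pm$ belong to the two classes, and put $\kappa=(k_+k_-)^{-1/2}\in[cR_d,1]$.

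*Property (a).* The class with the smaller $k$ has $\kappa k\le1$. For this class, $\xi=\pm\kappa(H^\top\otimes I_r)f$ lies in $[-1,1]^N$ and gives mean $\pm\kappa f$. Use $\xi=0$ for the other class.

*Property (b).* Let $\mathrm{clip}$ truncate each coordinate to $[-2,2]$, and define

$$J(z)=\big\langle Q_+\mathrm{clip}(Q_+^\top z),\ Q_-\mathrm{clip}(Q_-^\top z)\big\rangle .$$

Each factor is 1-Lipschitz with norm at most $2\sqrt N$, so $J$ is $4\sqrt N$-Lipschitz. For standard Gaussian $z$, the mean squared distance from $z$ to either factor is $N\,\mathbb E(|z_1|-2)_+^2<0.012N$. By Cauchy–Schwarz,

$$\mathbb EJ\ge(1-2\sqrt{0.012}-0.012)N\ge3N/4 .$$

Gaussian concentration then gives $\Pr(J<N/2)\le e^{-N/512}$.

Let $\Gamma$ be an $N\times(d+1)$ standard Gaussian matrix, and take a $1/48$-net of $\mathbb S^d$ with at most $97^{d+1}$ points. With probability at least $1-97^{d+1}e^{-N/512}-e^{-N/2}>0$, we have $J(\Gamma\theta)\ge N/2$ on the net and $\|\Gamma\|_{\mathrm{op}}\le3\sqrt N$. For such a $\Gamma$, the map $\theta\mapsto J(\Gamma\theta)$ is $12N$-Lipschitz, so it is at least $N/4$ on the whole sphere.

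Define $P_\theta$ by $\xi_\pm=\frac12\mathrm{clip}(Q_\pm^\top\Gamma\theta)$. Its means are odd, and $\langle x^\theta,y^\theta\rangle=\kappa J(\Gamma\theta)/4\ge\kappa N/16$. $\square$

### B.3 Proof of Lemma 7

Compose the output map with the map that merges the masses of tokens $2,\dots,W$. Let $G$ and $G'$ be the gradient mappings before and after merging. Fix a row $i$. The gradient is constant on each of the groups $\{1\}$ and $\{2,\dots,W\}$.

Let $\Delta\ge0$ be the difference of its two values, and let $\tau$ be the mass of $p_i$ on the group with the larger value. Then $\|G_i'\|=\sqrt2\min\{\Delta/2,\tau/\gamma\}$.

Suppose $p^+=p-\gamma G$ has positive mass on a token $j$ of that group. Shifting mass in (3) from $j$ to a token $l$ of the other group gives $\Delta\le G_{ij}-G_{il}\le\sqrt2\|G_i\|$. Otherwise the group loses all its mass, and $\tau=\gamma|G_{i1}|$. In both cases $\|G_i'\|\le\sqrt2\|G_i\|$. $\square$

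### B.4 Proof of Theorem 1

*(i)* Put $N=W^n$ and assume $D<N$. Let each pool contain every vector $\sigma_s\in\{\pm1\}^N$. Product distributions realize every mean in $[-1,1]^N$ continuously, so condition (a) of Lemma 4 holds with $\kappa=1$ and $\nu=n$.

Assign distinct reals $a_T$ to the prompts. For $\theta\in\mathbb S^D$, let $v_T(\theta)=\sum_{j=0}^D\theta_{j+1}a_T^j$. At most $D$ of these numbers vanish. Hence the $(D+1)$-st smallest of their absolute values, $\tau(\theta)$, is positive, continuous and even. Let $\xi^\theta$ be $v(\theta)/\tau(\theta)$ truncated to $[-1,1]^N$. It is continuous and odd, and at least $N-D$ of its coordinates equal $\pm1$.

Let $\chi$ equal 1 on $\lfloor W/2\rfloor$ tokens and $-\lfloor W/2\rfloor/\lceil W/2\rceil$ on the others. It sums to zero, and $1/2\le|\chi|\le1$. The probe with means $x_T^\theta=\xi_T^\theta$ and $y_T^\theta=\mathrm{sign}(\chi(t_1))\xi_T^\theta$ satisfies condition (b) with $\eta=\frac12(1-D/N)$. Lemma 4 gives

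$$\epsilon\ge\min\Big\{\tfrac17,\ \tfrac{\sqrt2}{32}(1-D/N)\Big\}\ge\tfrac1{23}(1-D/N).$$

*(ii)* For the scheme, take $z=(p,u)\in\mathcal C\times[-1,1]^N$ and

$$P\Psi=\Big(\nabla_p\Big[P\phi(p)-\tfrac12\sum_Tp(T)u_Ty_T\Big],\ u-x\Big).$$

Every rest point has $u=x$, so its first component is $\nabla\mathcal L$ and $G=0$.

For the reformulation, take $U=[-2,2]^N$, $V=[-1,1]^N$ and

$$P\Phi=P\phi(p)-\tfrac12\sum_Tp(T)u_Ty_T+\langle v,u-x\rangle .$$

The saddle point $u=x$, $v_T=\frac12p(T)y_T$ is interior, and it is unique as in Appendix A.2. At this point, $P\Phi=\mathcal L$ and $\nabla_pP\Phi=\nabla\mathcal L$. $\square$

### B.5 Proof of Theorem 2

*(i)* If $d<6$, then $R_d\ge c$, and $\Phi=0$ has error at most 4. Otherwise let $d'=\lfloor d/6\rfloor\ge d/12$. Apply Lemma 1 with $d'$ and $w(T)=p(T)$, and then apply Lemma 2. The size is $6d'\le d$. The error at $p$ is at most $CR_{d'}\le144\,CR_d$, since $\log(1+12t)\le12\log(1+t)$.

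*(ii)* Take the pools of Lemma 6, and note that $N\le W^n$. Choose $N$ disjoint groups of $\lfloor W^n/N\rfloor$ prompts. Together they contain at least half of all prompts. On the $j$-th group, let $\sigma_s$ equal the $j$-th coordinate of the pool vector, and set $\sigma_s=0$ elsewhere. For uniform $p$, Lemma 5 applies with $\eta=\kappa/32$. The error is therefore at least $\kappa/128\ge cR_d$. $\square$

### B.6 Proof of Theorem 3

*(i)* We cover $\mathcal C$ by shifted grids, so that all cells of one grid can share the same auxiliary variables.

Put $K=nW$ and $\delta=1/(2K(K+1))$. For $k=0,\dots,K$, let $\mathcal G_k=K^{-1}\mathbb Z+2k\delta$. A real number is at distance less than $\delta$ from at most one of these sets. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Define the smooth functions

$$b_k(p)=\prod_{i,j}\varphi\big(\mathrm{dist}(p_{ij},\mathcal G_k)/\delta\big),\qquad \bar b_k(p)=\prod_{i,j}\varphi\big(2\,\mathrm{dist}(p_{ij},\mathcal G_k)/\delta\big).$$

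Both vanish near the walls of the $k$-th grid, and $\bar b_k=1$ wherever $b_k>0$. There are $K$ coordinates and $K+1$ grids, so some $b_k(p)$ equals one. Put $\omega_k=b_k/\sum_lb_l$. Each coordinate contributes to $\nabla b_k$ for at most one $k$, so

$$\sum_k\|\nabla\omega_k\|\le2\sum_k\|\nabla b_k\|\le CK/\delta\le C'K^3. \tag{5}$$

Let $O$ be an open grid cell that meets $\mathcal C$, and let $q_{ij}=\sup\{p_{ij}:p\in O\cap\mathcal C\}$. The cell has side $1/K$, so each row of $q$ sums to at most $1+1/n$. Thus the weight

$$w_O(T)=\prod_lq_{l,t_l}+\frac1K\sum_i\prod_{l\ne i}q_{l,t_l}$$

has total mass at most $2e<6$. On $O\cap\mathcal C$, we have $p(T)\le w_O(T)$ and $\|\nabla p(T)\|\le Kw_O(T)$.

Apply Lemma 1 to $w_O$, obtaining $\psi_O$ and $g_O$. The residual $E_O(p)=Pg_O(p,P\psi_O)-\mathcal L(p;P)$ satisfies

$$|E_O|\le CR_d,\qquad\|\nabla E_O\|\le CKR_d\qquad\text{on }O\cap\mathcal C. \tag{6}$$

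For cells that miss $\mathcal C$, set $\psi_O=0$ and $g_O=0$. Let $O_k(p)$ be the cell of the $k$-th grid that contains $p$, and define

$$\psi(p;s)=\big(\bar b_k(p)\,\psi_{O_k(p)}(s)\big)_{k=0}^K,\qquad g(p,u;s)=\sum_k\omega_k(p)\,g_{O_k(p)}(p,u_k;s).$$

The $k$-th terms are set to zero on the walls of the $k$-th grid, so both functions are smooth. Since $\bar b_k=1$ wherever $\omega_k>0$, in a neighborhood of $\mathcal C$ we have

$$F=Pg(p,P\psi(p))=\mathcal L+\sum_k\omega_kE_{O_k(p)} .$$

By (5) and (6), $|F-\mathcal L|\le CR_d$ and $\|\nabla F-\nabla\mathcal L\|\le CK^3R_d$ on $\mathcal C$. Apply Lemma 2 with $d_0=2d(K+1)$.

*(ii)* First let $W=2$, and let $\chi$ take the values $\pm1$. Take the pools of Lemma 6, with $N=2^\nu\le2^n$, and identify their coordinates with the settings of the first $\nu$ tokens. Multiply every negative vector coordinatewise by $\chi(t_1)$.

Condition (a) of Lemma 4 is preserved, because the cube is invariant under sign changes. Condition (b) holds with $D=d$ and $\eta=\kappa/16$. A scheme of smaller dimension can be padded with zero coordinates, so Lemma 4 gives $\epsilon\ge\sqrt2\kappa/256$. For general $W$, Lemma 7 then gives $\epsilon\ge\kappa/256\ge cR_d$. $\square$
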